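# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR PARAMETRICALLY GUIDED LOCAL LINEAR ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This article gives a short proof of the main theorem of Martins-Filho, Mishra, and Ullah (2008), the pointwise asymptotic normality of a class of guided regression estimators for independent and identically distributed data. The error in the estimated guide is absorbed into a Taylor remainder. One multiplication of quadratic polynomials then gives the bias, and the only sums left to study do not involve the guide. The proof uses their assumptions and three conditions implicit in their argument: a positive design density at the point of estimation, a nonzero second kernel moment, and regularity of the conditional variance at that point, for which continuity suffices. Their bandwidth conditions are relaxed to $h_n\to0$ and $nh_n\to\infty$.*

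**Keywords** Asymptotic normality; Local linear regression; Parametric guide.

**JEL Classification** C14; C22.

## 1. INTRODUCTION

A rough parametric fit can lower the bias of a kernel smoother at no first order cost in variance. Hjort and Glad (1995) developed this idea for densities. For regression, Glad (1998) corrected the parametric fit multiplicatively, and Rahman and Ullah (2002) did so additively. Martins-Filho, Mishra, and Ullah (2008), henceforth MMU, placed both corrections in a class indexed by a real number $\alpha$. Their main result, Theorem 3, states that each member of the class is asymptotically normal, with a variance that depends on neither $\alpha$ nor the guide.

MMU first study an infeasible estimator with a nonrandom guide, by means of uniform bounds obtained from coverings, truncation, and Bernstein's inequality. They then split the effect of estimating the guide into four sums and bound each one. The closest later work is Fan, Wu, and Feng (2009), who treat a quasi-likelihood analog of the class and also pass from a fixed guide to an estimated one. In the local linear case their theorem requires $\alpha\ge0$, $nh_n^3\to\infty$, and bounded $nh_n^5$, so it does not contain that of MMU. Other developments include Talamakrouni, El Ghouch, and Van Keilegom (2015), on censored responses, and Lee, Mammen, Nielsen, and Park (2020), on the choice of the guide.

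The contribution of this article is a proof in one stage. The theorem tolerates errors of smaller order than
$$\tau_n=h_n^2+(nh_n)^{-1/2}.$$
To that accuracy, the *estimated* guide coincides on the smoothing window with a *nonrandom* quadratic polynomial. The guided regressand is therefore, to the same accuracy, a quadratic in the regressor whose coefficients are affine in the regression error. Once this polynomial is written down, the guide plays no further part. No infeasible estimator is introduced, no two estimators are compared, and no uniform convergence theory is used. The probabilistic tools are the Markov and Chebyshev inequalities and one application of the scalar Liapounov theorem. As in MMU, root-$n$ consistency of the parametric first stage is taken from White (1982).

Several ingredients are borrowed. The moment bounds in Lemma 2 and the use of the normal equations are standard for local linear smoothing (Fan, 1992; Fan and Gijbels, 1996; Ruppert and Wand, 1994). That a parametric error is negligible at nonparametric rates goes back to Hjort and Glad (1995) and Glad (1998). The bias constant is MMU's. For additive corrections, where the estimator is linear in the guide, expansions with a guide-free stochastic term are familiar; see Lee et al. (2020). The simplification offered here is Lemma 1, which deals with the bias, the power $\alpha$, and the estimation of the guide in a single calculation.

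Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2. THE CLASS OF ESTIMATORS

Let $\{(y_i,x_i)\}_{i=1}^n$ be independent and identically distributed (IID), with
$$y_i=m(x_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0,\qquad E(\varepsilon_i^2\mid x_i)=\sigma^2(x_i),$$
and let $g_X$ be the density of $x_i\in\mathbb R$. Fix a point $x$, a kernel $K$, and nonrandom bandwidths $h=h_n>0$. Put $t_i=x_i-x$ and $u_i=t_i/h$.

A guide is a function $\hat p$, which may depend on the whole sample. In MMU, $\hat p(v)=m(v;\hat\theta)$ is a fitted parametric model. For $\alpha\in\mathbb R$, the guided regressand is
$$\hat Z_i=\hat p(x)+\big(y_i-\hat p(x_i)\big)\hat r_i^{\alpha},\qquad \hat r_i=\frac{\hat p(x)}{\hat p(x_i)}.$$
The estimator is the intercept of the local linear regression of $\hat Z_i$ on $t_i$:
$$\hat m(x,\alpha)=\frac{S_2W_0-S_1W_1}{S_0S_2-S_1^2},\tag{1}$$
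where
$$S_j=\frac1{nh}\sum_{i=1}^nK(u_i)u_i^j,\qquad W_j=\frac1{nh}\sum_{i=1}^nK(u_i)u_i^j\hat Z_i.$$
Terms with $K(u_i)=0$ are omitted. The proofs show that (1) is well defined with probability tending to one, and it may be given any value otherwise.

## 3. ASYMPTOTIC PROPERTIES

### 3.1. A General Guide

The argument needs only the following conditions. Throughout, $C$ denotes a generic constant and $\kappa_j=\int u^jK(u)\,du$.

**Assumption B1.** $g_X$ is continuous at $x$, and $g\equiv g_X(x)>0$.

**Assumption B2.** $K$ is bounded and vanishes outside some interval $[-a,a]$, with $\kappa_0=1$, $\kappa_1=0$, and $\sigma_K^2\equiv\kappa_2\ne0$. Also $h\to0$ and $nh\to\infty$.

**Assumption B3.** $E(|\varepsilon_i|^{2+\delta}\mid x_i)\le C$ for some $\delta>0$.

**Assumption B4.** $m$ is twice differentiable at $x$. There is a nonrandom function $p$, twice differentiable at $x$ and with $p(x)\neq0$, such that
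$$\sup_{|v-x|\le ah}|\hat p(v)-p(v)|=o_p(\tau_n).$$

Write $m_k=m^{(k)}(x)$, $p_k=p^{(k)}(x)$, and $d_k=m_k-p_k$, and define
$$\rho_1=-\alpha\frac{p_1}{p_0},\qquad \rho_2=\alpha(\alpha+1)\frac{p_1^2}{p_0^2}-\alpha\frac{p_2}{p_0},\qquad B_c=d_2+2d_1\rho_1+d_0\rho_2.$$
Substitution gives
$$B_c=m_2-(1-\alpha)p_2-\alpha\frac{2m_1p_1+m_0p_2}{p_0}+\frac{\alpha(\alpha+1)m_0p_1^2}{p_0^2}-\frac{\alpha(\alpha-1)p_1^2}{p_0}.\tag{2}$$
For $p=m(\cdot\,;\theta)$, this is the constant $B_c(x;\alpha,\theta)$ in the statement of MMU's Theorem 2.

The first lemma contains all the work that concerns the guide. Let $I=\{i:|t_i|\le ah\}$ be the smoothing window.

**Lemma 1.** *Assume B4 and $h\to0$, $nh\to\infty$. With $c=d_1+d_0\rho_1$, for $i\in I$,*
$$\hat Z_i=m_0+c\,t_i+\tfrac12B_c\,t_i^2+\big(1+\rho_1t_i+\tfrac12\rho_2t_i^2\big)\varepsilon_i+R_i,\tag{3}$$
*where $\max_{i\in I}|R_i|/(1+|\varepsilon_i|)=o_p(\tau_n)$.*

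The second lemma involves neither the guide nor $\alpha$. Let
$$T_j=\frac1{nh}\sum_{i=1}^nK(u_i)u_i^j\varepsilon_i,\qquad M=\frac1{nh}\sum_{i=1}^n|K(u_i)|(1+|\varepsilon_i|),$$
and put $V_n=\int K^2(u)\sigma^2(x+hu)\,du$.

**Lemma 2.** *Assume B1–B3.*

(a) *For $0\le j\le3$, $S_j\xrightarrow{p}g\kappa_j$ and $T_j=O_p((nh)^{-1/2})$. Moreover, $M=O_p(1)$.*

(b) *If $V_n\to V$, then $\sqrt{nh}\,T_0\xrightarrow{d}N(0,gV)$.*

Inserting (3) into (1) gives the central result.

**Theorem 1.** *Assume B1–B4. For every $\alpha\in\mathbb R$,*
$$\hat m(x,\alpha)-m(x)=\tfrac12h^2\sigma_K^2B_c+T_0/g+o_p(\tau_n).\tag{4}$$
*If also $V_n\to V$, then there is $B=\frac12h^2\sigma_K^2B_c+o_p(h^2)$ such that*
$$\sqrt{nh}\,\big(\hat m(x,\alpha)-m(x)-B\big)\xrightarrow{d}N(0,V/g).$$

Thus all members of the class share the same leading stochastic term $T_0/g$, which explains why they have the same asymptotic variance.

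### 3.2. The Parametric Guide

Now let $\hat p=m(\cdot\,;\hat\theta)$, where $\hat\theta$ is the pseudo maximum likelihood estimator over a compact set $\Theta\subset\mathbb R^q$. Let $\theta_0$ be the pseudo-true value. The parts of MMU's Assumptions A1–A5 that are needed are as follows.

- **A1.** $g_X$ is Lipschitz.
- **A2.** $K$ is bounded and compactly supported, with $\kappa_0=1$ and $\kappa_1=0$.
- **A3.** $m$ is twice differentiable.
- **A4.** $m(v;\theta)$ is twice differentiable in $v$. For $v$ in any compact set and $\theta\in\Theta$, it is bounded away from zero in absolute value and has a bounded gradient in $\theta$.
- **A5.** The conditions of White (1982) hold. The log pseudo-likelihood of one observation is twice continuously differentiable in $\theta$. It, its second derivatives, and the products of its first derivatives are dominated by integrable functions. The Kullback–Leibler discrepancy is finite and has a unique minimizer $\theta_0$, which is interior to $\Theta$. The expected outer product of the score is nonsingular at $\theta_0$, and the expected Hessian has constant rank near $\theta_0$.

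MMU print the last two matrices as sample averages; they are read here as in White. Under A5, White (1982, Theorem 3.2) shows that $\sqrt n(\hat\theta-\theta_0)$ is asymptotically normal. Only the consequence $\hat\theta-\theta_0=O_p(n^{-1/2})$ is used, here as in MMU.

MMU also rely on three conditions that they do not list. They invert the matrix $\operatorname{diag}(g_X(x),g_X(x)\sigma_K^2)$, which presupposes the first two conditions below. Their variance calculation treats $\sigma^2(\cdot)$ as constant, which is a special case of the third:
$$g_X(x)>0,\qquad \sigma_K^2\ne0,\qquad V_n\to\sigma^2(x)\int K^2(u)\,du.\tag{5}$$

**Theorem 2 (MMU, Theorem 3).** *Assume A1–A5, (5), and $E(|\varepsilon_i|^{2+\delta}\mid x_i)\le C$ for some $\delta>0$. If $h\to0$ and $nh\to\infty$, then for every $\alpha\in\mathbb R$,*
$$\sqrt{nh}\,\big(\hat m(x,\alpha)-m(x)-B(x;\alpha,\theta_0)\big)\xrightarrow{d}N\left(0,\frac{\sigma^2(x)}{g_X(x)}\int K^2(u)\,du\right),$$
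*where $B(x;\alpha,\theta_0)=\frac12h^2\sigma_K^2B_c(x;\alpha,\theta_0)+o_p(h^2)$, and $B_c(x;\alpha,\theta_0)$ is (2) with $p=m(\cdot\,;\theta_0)$.*

MMU's requirement $nh^3/\ln n\to\infty$ implies $nh\to\infty$, so all of their bandwidths are covered. Their Theorem 2, on the infeasible estimator, is the case $\hat p=p$ of Theorem 1 above. Their Theorem 1, an auxiliary bound that is uniform in $x$, is neither used nor reproved.

*The variance condition.* The last condition in (5) holds whenever $\sigma^2$ is continuous at $x$. It holds more generally at every Lebesgue point of $\sigma^2$, and hence at almost every $x$. It cannot be omitted. Indeed, if $nh^5=O(1)$, an $o_p(h^2)$ term does not affect the limit law. Since $V_n$ is bounded, Theorem 1 applied along subsequences then shows that the condition is necessary for the conclusion of Theorem 2. For example, if $K$ is symmetric and $\sigma^2$ jumps from 1 to 2 at $x$, the limiting variance contains the factor $3/2$.

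*A data-driven $\alpha$.* MMU caution that their theory may fail when $\alpha$ is selected from the sample. Because Lemma 2 does not involve $\alpha$, the present proof covers any selection that is bounded in probability.

**Corollary 1.** *Theorems 1 and 2 remain valid, under their respective assumptions, when $\alpha$ is replaced, both in the estimator and in $B_c$, by any statistic $\hat\alpha=O_p(1)$.*

## 4. CONCLUSION

The limit theorem of MMU follows from a polynomial expansion of the guided regressand and the elementary moment bounds for an unguided local linear smoother. The guide enters only through its distance from a smooth nonvanishing function on the smoothing window. The results are pointwise, and they concern IID data, a scalar regressor, and a nonrandom bandwidth.

## 5. APPENDIX

**Proof of Lemma 1.** Write $\xi_i\simeq\zeta_i$ when $\max_{i\in I}|\xi_i-\zeta_i|=o_p(\tau_n)$, with the maximum over an empty set equal to zero. Such relations can be added. They can also be multiplied when all sides are $O_p(1)$ uniformly on $I$, as they are below. Note that $t_i^3\simeq0$, since $h^3=o(\tau_n)$.

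Taylor's formula with Peano's remainder expands $m$ and $p$ to second order on the window with error $o(h^2)$. By B4, replacing $p$ with $\hat p$ adds an error $o_p(\tau_n)$, and $1/\hat p(x)\simeq1/p_0$. Hence
$$m(x_i)-\hat p(x_i)\simeq d_0+d_1t_i+\tfrac12d_2t_i^2,\qquad z_i\equiv\frac{\hat p(x_i)}{\hat p(x)}-1\simeq\frac{p_1t_i+\frac12p_2t_i^2}{p_0}.\tag{6}$$
It follows that $z_i^2\simeq(p_1/p_0)^2t_i^2$ and $z_i^3\simeq0$. In particular, $\max_{i\in I}|z_i|\le\frac12$ with probability tending to one. On that event $\hat r_i=(1+z_i)^{-1}>0$, and the binomial expansion gives
$$\hat r_i^\alpha=1-\alpha z_i+\tfrac12\alpha(\alpha+1)z_i^2+O(|z_i|^3)\simeq1+\rho_1t_i+\tfrac12\rho_2t_i^2.\tag{7}$$
Multiply the first relation in (6) by (7), and add $\hat p(x)\simeq p_0$:
$$\hat p(x)+\big(m(x_i)-\hat p(x_i)\big)\hat r_i^\alpha\simeq m_0+c\,t_i+\tfrac12B_c\,t_i^2.\tag{8}$$
Since $\hat Z_i$ is the left side of (8) plus $\hat r_i^\alpha\varepsilon_i$, relations (7) and (8) give (3). ∎

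**Proof of Lemma 2.** Let $L$ be bounded and vanish outside $[-a,a]$. By B1, $g_X(x+hu)\to g$ uniformly for $|u|\le a$. A change of variables and B3 therefore give
$$h^{-1}E\,L(u_1)=\int L(u)g_X(x+hu)\,du\to g\int L(u)\,du,$$
$$E\big(|L(u_1)|\,|\varepsilon_1|^k\big)=O(h)\qquad(0\le k\le2+\delta).$$

(a) These two facts and independence show that $ES_j\to g\kappa_j$, that $\operatorname{Var}S_j$ and $\operatorname{Var}T_j$ are $O(1/(nh))$, and that $EM=O(1)$. Also $ET_j=0$. Apply the Chebyshev and Markov inequalities.

(b) The variable $\sqrt{nh}\,T_0$ is the sum of the independent centered terms $(nh)^{-1/2}K(u_i)\varepsilon_i$. Their variances add up to
$$\int K^2(u)\sigma^2(x+hu)g_X(x+hu)\,du\to gV,$$
and their absolute moments of order $2+\delta$ add up to $O((nh)^{-\delta/2})\to0$. Liapounov's theorem gives the result if $V>0$, and Chebyshev's inequality gives it if $V=0$. ∎

**Proof of Theorem 1.** By Lemma 2, $\Delta\equiv S_0S_2-S_1^2\xrightarrow{p}g^2\sigma_K^2\ne0$. Subtracting the line $m_0+ct_i$ from the regressand lowers the intercept (1) by exactly $m_0$. Thus
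$$\hat m(x,\alpha)-m_0=\frac{S_2}{\Delta}U_0-\frac{S_1}{\Delta}U_1,\qquad U_j=\frac1{nh}\sum_{i=1}^nK(u_i)u_i^j\big(\hat Z_i-m_0-ct_i\big).$$
For $j=0,1$, Lemma 1 and then Lemma 2 yield
$$\begin{aligned}U_j&=\tfrac12h^2B_cS_{j+2}+T_j+h\rho_1T_{j+1}+\tfrac12h^2\rho_2T_{j+2}+o_p(\tau_n)M\\&=\tfrac12h^2B_c\,g\kappa_{j+2}+T_j+o_p(\tau_n).\end{aligned}$$
Both $U_j$ are therefore $O_p(\tau_n)$. Since $S_2/\Delta\xrightarrow{p}1/g$ and $S_1/\Delta\xrightarrow{p}0$, this proves (4).

Write the remainder in (4) as $e_n\tau_n=e_nh^2+e_n(nh)^{-1/2}$, where $e_n=o_p(1)$. Put $B=\frac12h^2\sigma_K^2B_c+e_nh^2$. Then
$$\sqrt{nh}\,\big(\hat m(x,\alpha)-m(x)-B\big)=\sqrt{nh}\,T_0/g+e_n,$$
and Lemma 2(b) completes the proof. ∎

**Proof of Theorem 2.** Take $p=m(\cdot\,;\theta_0)$. Everything in B1–B4 is immediate except the bound on $\hat p-p$. With probability tending to one, $\hat\theta$ lies in a fixed ball about $\theta_0$ that is contained in $\Theta$. On that event, A4 and the mean value theorem give
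$$\sup_{|v-x|\le1}|m(v;\hat\theta)-m(v;\theta_0)|\le C\|\hat\theta-\theta_0\|=O_p(n^{-1/2})=o_p(\tau_n).$$
Apply Theorem 1 with $V=\sigma^2(x)\int K^2(u)\,du$. ∎

**Proof of Corollary 1.** The constant in the remainder $O(|z_i|^3)$ of (7) is bounded over bounded sets of $\alpha$. The coefficients $\rho_1,\rho_2,c,B_c$ are polynomials in $\alpha$, so at $\hat\alpha$ they are $O_p(1)$. They do not depend on $i$, and hence factor out of every sum. The preceding proofs therefore apply unchanged. ∎
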